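# Optimal Transport Adaptation for One Extra Feature Can Take Superpolynomially Many Iterations

Claude

*Autonomous unpublished manuscript*

## Abstract

When extra features are observed only in an unlabeled target domain, a model can be trained by alternating between optimal transport (OT) of the source labels and refitting. Aritake and Hino suggested that several iterations suffice if the true boundary is linear in the extra features. We show that the worst case is superpolynomial, even for a model with a single slope. For least squares and for a linear support vector machine (SVM), we construct datasets of $N$ source and $N$ target points with two common features and one extra feature, whose sign is the true label. The error stays near $1/2$ for $N^{\Omega(\log N)}$ iterations and then drops to zero. With three source points per target point, the hard-label step can instead produce a cycle of this length. For least squares on the extra feature alone, with equal sample sizes and one common feature, the worst case is $\Theta(N^2)$ for two classes and $N^{\Omega(\log N)}$ for real-valued labels.

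## 1 Introduction

Suppose that labeled source data contain only common features, while unlabeled target data contain the common features and some extra ones. Aritake and Hino (2022) proposed an algorithm for this problem that repeats two steps. Source labels are transported to the target points, at a cost that includes the loss of the current model. The model is then refitted to the transported labels. The first transport ignores the extra features, so any benefit from them must be acquired by iterating.

Their learning bound contains the Wasserstein distance between the estimated and true target distributions. They leave open when the algorithm makes this term small. In their Section 5.1, they conjecture that linearity in the extra features is important, and argue that a good model is then reached after several iterations. It is therefore natural to seek a version of the bound in which the Wasserstein term decays with the number of iterations.

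In this paper, we examine the simplest linear case, where there is one extra feature and its sign is the label. The model may be restricted to an intercept and one slope. Ordinary pseudo-labeling with such a model can produce only $O(N)$ labelings. However, OT couples the labels of all the points, and we show that this coupling can make the algorithm extremely slow.

Our contributions are as follows.

1. For least squares and a linear SVM, we construct data with two common features on which the algorithm reaches the true classifier only after $N^{\Omega(\log N)}$ iterations. Until then, the Wasserstein term stays above a constant.
2. For the same learners, we show that rounding to hard labels can destroy convergence when the sample sizes differ. The algorithm can cycle with period $N^{\Omega(\log N)}$.
3. For least squares on the extra feature with equal sample sizes, we show that the dimension and the numerical precision of our example cannot be substantially reduced. We also give a regression example with only one common feature.

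Section 2 reviews earlier work, and Section 3 fixes the algorithm and the learners. Section 4 states the results and explains the construction. Section 5 discusses limitations. All proofs are in the appendix.

## 2 Related Work

### 2.1 Alternating Optimization

The algorithm of Aritake and Hino builds on joint distribution optimal transport (Courty et al., 2017), which is solved by block coordinate descent. We know of no earlier lower bound on the number of iterations of either method.

Such bounds are known for related methods. The iterative closest point algorithm can take $\Omega(N/d)^{d+1}$ iterations in dimension $d$ (Arthur and Vassilvitskii, 2009). The $k$-means algorithm can take exponentially many in the plane (Vattani, 2011). These bounds are superpolynomial only when the number of fitted parameters grows. For a fixed number of parameters, both methods take polynomially many iterations (Ezra et al., 2008; Inaba et al., 1994). Our examples need only one varying parameter.

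### 2.2 Parametric Paths and Matchings

Carstensen (1983) and Mulmuley and Shah (2001) showed that a shortest path can change $N^{\Omega(\log N)}$ times as the edge weights vary linearly in one parameter. The work closest to our construction is that of Gajjar and Radhakrishnan (2019), who obtained this bound in planar graphs with $O(\log^3N)$-bit weights. We borrow the threefold recursion of these papers, and the use of quadratic linking costs to preserve planarity.

Many changes of the optimal path do not by themselves force a long run, because refitting may jump over them or stop at the first one. We need each optimal path to send the model exactly to the next. Our construction achieves this by placing the path costs on a prescribed parabola.

Our polynomial upper bound adapts the rank-sum argument of Rote (2010) for partial matchings under translation; see also Ben-Avraham et al. (2014).

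## 3 Problem Formulation

### 3.1 The Algorithm

The source sample is $(x_i,y_i)_{i\le N_s}$ and the target sample is $(x'_j,z_j)_{j\le N_t}$. Here $x_i,x'_j$ are common features and $z_j\in\mathbb R$ is the extra feature. Labels are $\pm1$ unless stated otherwise. Starting from $f_0=0$, iteration $n$ of Algorithm 1 of Aritake and Hino is as follows.

1. Find an optimal plan between the uniform measures on the two samples for the cost $\alpha\|x_i-x'_j\|^2+\mathcal L(y_i,f_{n-1}(x'_j,z_j))$.
2. Give target point $j$ the majority label $\bar y_j$ of the mass it receives. For regression, use the average.
3. Fit $f_n$ to the labels $\bar y_j$.

Since $f_0=0$, the first plan depends only on the common features, as in the original algorithm. We consider the model sets
$$\mathcal F_1=\{b+\theta z\},\qquad \mathcal F_{\rm aff}=\{b+a\cdot x+\theta z\},$$
and two learners.

- **Least squares** minimizes the average of $\mathcal L(y,f)=\frac12(y-f)^2$.
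- **The SVM** minimizes the average of $\mathcal L(y,f)=\max(0,1-yf)$ plus $b^2+\|a\|^2+\theta^2$.

### 3.2 Reduction to the Slope

We always take $N_s$ to be a multiple of $N_t$. An *assignment* $\pi$ sends each source point to one target point and uses all target points equally often. Assignments are the vertices of the transport polytope, so every optimal plan is a convex combination of optimal assignments.

Let $f=b+\theta z$. For the SVM, assume that $|f|\le1$ on the target sample. Both losses then equal $-yf$ plus terms that depend on $y$ or $f$ alone. Hence Step 1 minimizes
$$\alpha\sum_i\|x_i-x'_{\pi(i)}\|^2-\theta Z(\pi),\qquad Z(\pi)=\sum_i y_iz_{\pi(i)}. \tag{1}$$
If $\pi,\pi'$ are optimal at $\theta<\theta'$, adding the two optimality inequalities gives
$$Z(\pi)\le Z(\pi'). \tag{2}$$

When $\sum_jz_j=0$, Step 3 on $\mathcal F_1$ returns
$$\theta=\kappa\sum_j\bar y_jz_j,\qquad b=\kappa'\sum_j\bar y_j. \tag{3}$$
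For least squares, $\kappa=1/\sum_jz_j^2$ and $\kappa'=1/N_t$. For the SVM, $\kappa=\kappa'=1/(2N_t)$, provided that the resulting model has $|f|\le1$ on the sample. Indeed, this model minimizes the lower bound obtained by replacing the hinge loss with $1-yf$, and it attains that bound.

We write $\theta_n$ for the slope of $f_n$ in $z$.

## 4 Theoretical Analysis of the Algorithm

### 4.1 Slow Convergence to the True Classifier

**Theorem 1.** *Fix $\alpha>0$, one of the two learners, and an integer $m\ge1$. There are an integer $M\ge2^{m^2/2}$ and a dataset with two common features, one extra feature, and $N_s=N_t=N\le2^{14m+11}$, with the following properties. They hold for both model sets and every choice of optimal plans.*

1. *The true target labels are $\operatorname{sign}(z_j)$, and $1/4\le|z_j|\le5/4$. The OT cost between the source sample and the correctly labeled target sample, on common features and labels, is at most $2/N$.*
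2. *For $1\le n<M$, both the transferred labels and $\operatorname{sign}f_n$ are wrong on a fraction $1/2-1/N$ of the target points.*
3. *For $n>M$, both are correct on every target point.*

*For $\alpha=1$, all coordinates are rationals with $O(\log^2N)$ bits, and the $z_j$ are dyadic.*

The bounds on $M$ and $N$ give $M\ge N^{c\log N}$ for an absolute constant $c>0$. Thus the delay occurs with a linear boundary, a constant margin, a small shift, and a run that eventually succeeds.

The theorem also controls the Wasserstein term of the learning bound. Let $\mathcal P_T$ and $\mathcal P_{\hat T}$ be the uniform distributions on the target sample with the true and the transferred labels. To match a wrongly labeled point, one must either change its label, at cost $2$, or cross the margin, at cost at least $\alpha/4$. Therefore,
$$W(\mathcal P_{\hat T},\mathcal P_T)\ge\Bigl(\frac12-\frac1N\Bigr)\min\{2,\alpha/4\}\qquad(1\le n<M),$$
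whereas $W=0$ for $n>M$. No bound covering these datasets can make this term small within polynomially many iterations.

### 4.2 Cycles Caused by Hard Labels

When $N_s=N_t$ and the plans are assignments, no rounding occurs and the algorithm is a descent method. Otherwise, the majority vote in Step 2 can reverse the progress made in Step 1.

**Theorem 2.** *Fix $\alpha>0$, one of the two learners, and $m\ge1$. There is a dataset with two common features, one extra feature, $N_t\le2^{14m+11}$ and $N_s=3N_t$, whose true target labels are $\operatorname{sign}(z_j)$ with $1/4\le|z_j|\le5/4$, such that the following holds. For both model sets and every choice of optimal plans, $(f_n)_{n\ge1}$ is periodic with least period $M\ge2^{m^2/2}$, and every $f_n$ has classification error $1/2-1/N_t$.*

### 4.3 Dependence on Dimension and Precision

**Theorem 3.** *Consider least squares on $\mathcal F_1$ with two classes, $N_s=N_t=N$, nonconstant $z_j$, and a solver that returns assignments. Let $n^*$ be the first $n$ with $\theta_{n+1}=\theta_n$.*

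1. *With one common feature, $n^*\le N^2$. Whenever $4$ divides $N$, some such dataset has $n^*\ge N^2/8$.*
2. *With any number of common features, if all $z_j$ are multiples of $2^{-L}$ in $[-2,2]$, then $n^*\le4N2^L+1$.*

In this setting, two common features are therefore necessary for a superpolynomial run. Moreover, among datasets with two common features and $L=C\log^2N$, for a large constant $C$, the worst case is $N^{\Theta(\log N)}$.

The restriction to finitely many label values matters in part 1.

**Theorem 4.** *Consider least squares on $\mathcal F_1$ with real labels, and fix $\alpha>0$ and $m\ge1$. There are $M\ge2^{m^2/2}$ and a dataset with one common feature, one extra feature, $N_s=N_t=2^{O(m)}$, and true target labels $3z_j$, such that for every choice of optimal plans,*
$$|\theta_n-1|\le0.1\quad(1\le n<M),\qquad|\theta_n-3|\le0.1\quad(n>M).$$

### 4.4 The Construction

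For even $T$, put $o=(0,0)$ and $o'=(T,T/2)$. A *path* in a set $V\subset\mathbb Z^2$ goes from $o$ to $o'$ through points of $V$, by steps $(1,0)$ and $(1,1)$. For vertex weights $A_p$, write $A(P)=\sum_{p\in P}A_p$, and similarly for $B$.

**Proposition 1.** *For each $m\ge1$, there are $M\ge2^{m^2/2}$, an even $T\in[2^{7m},2^{7m+4}]$, a set*
$$V\subset\{(c,h)\in\mathbb Z^2:0\le h\le T/2,\ 0\le c-h\le T/2\},$$
*and dyadic weights $A_p,B_p$ with $O(m^2)$ bits, vanishing at $o$ and $o'$, such that:*

- *every path has $B(P)\ge0$;*
- *for $j=0,\dots,M-1$, the function $A(P)-2jB(P)$ has a unique minimizer $P_j$, and $B(P_j)=j$.*

We place a source point and a target point near each vertex, so that every cheap assignment shifts the points along a path. Perturbations of the common features encode $A$, and perturbations of the extra feature encode $B$.

In suitable units, slope $j$ then selects the path $P_j$, and refitting returns slope $B(P_j)+1=j+1$. The algorithm counts to $M$. At that point, a small additional block either releases the slope or resets it to zero.

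## 5 Conclusion

We showed that linearity in the extra feature does not guarantee fast convergence of OT-based adaptation with linear learners. With unequal sample sizes, it does not guarantee convergence at all.

These are worst-case results on finely tuned data. They do not describe random samples or the Gaussian kernel used in the experiments of Aritake and Hino. A polynomial bound for randomly perturbed data remains possible. We also do not know whether $N^{\Theta(\log N)}$ is the worst case for two common features when the precision is unrestricted.

## A Proofs

### A.1 A Family of Quadratic Costs

Fix $m$ and define
$$r_t=2^{m+1-t},\qquad \delta_m=1,\qquad \delta_{t-1}=64r_t\delta_t,\qquad M=\delta_0\ge2^{m^2/2}.$$
Let $J_t=\{\sum_{q=1}^t d_q\delta_q:0\le d_q<r_q\}$, with integer digits and $J_0=\{0\}$. All elements of $J_t$ are multiples of $\delta_t$.

A *word of level $0$* is an integer in $[0,r_0]$. Write $u^-$ and $u^+$ for the first and last entries of a word $\mathbf u$. A *word of level $t$* is a concatenation $\mathbf{uvw}$ of three words of level $t-1$ satisfying
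$$0\le v^--u^+<r_t,\qquad0\le v^+-w^-<r_t,\qquad u^-,w^+\le r_t.$$
Thus its end entries lie in $[0,r_t]$.

For an integer $\epsilon$ with $|\epsilon|\le\delta_t/2$, we define the cost of a word of level $t$ as a function of $s\in\mathbb R$. At level $0$, let $C_0^\epsilon(u)=(s-\epsilon u)^2$. At level $t\ge1$, put $\delta=\delta_t$ and $\gamma=\delta-\epsilon$, and let
$$
\begin{aligned}
C_t^\epsilon(\mathbf{uvw})={}&\tfrac14C_{t-1}^{-2\gamma}(\mathbf u)+\tfrac12C_{t-1}^{2\delta}(\mathbf v)+\tfrac14C_{t-1}^{-2\gamma}(\mathbf w)\\
&-\tfrac12(\gamma u^++\delta v^-)^2-\tfrac12(\gamma w^-+\delta v^+)^2.
\end{aligned}\tag{A1}
$$
The superscripts on the right are admissible because $\delta/2\le\gamma\le3\delta/2$ and $3\delta\le\delta_{t-1}/2$.

The cost has the form $(s-\beta)^2+R$, with $\beta$ and $R$ independent of $s$. Call a word *exact* if its two end entries have the same value $u$, if $R=0$, and if $\beta=j+\epsilon u$ for some $j\in J_t$.

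**Lemma 1.** *At every level $t$ and for every admissible $\epsilon$:*

1. *Each word is exact or has $R\ge\delta_t^2/16$.*
2. *For each $j\in J_t$ and each integer $u\in[0,r_t]$, some exact word has end entries $u$ and $\beta=j+\epsilon u$.*
3. *If $\epsilon=0$, every word has $\beta\ge0$.*

*Proof.* We use induction on $t$. Level $0$ is immediate.

The end entries of the three subwords are at most $2r_t$. Hence the two subtracted terms in (A1) total at most
$$(5\delta r_t)^2=25\delta_{t-1}^2/4096.$$
If one subword is not exact, the first line of (A1) is at least $\delta_{t-1}^2/64$ for all $s$.

Suppose instead that all three are exact, but their values of $j$ are not all equal. Each shift $\beta-j$ has absolute value at most $6\delta r_t=6\delta_{t-1}/64$. Two of the centers $\beta$ therefore differ by at least $\delta_{t-1}/2$, and the first line is at least $\delta_{t-1}^2/32$.

In both cases, $R\ge39\delta_{t-1}^2/4096\ge\delta^2/16$.

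In the remaining case, the subwords are exact with a common $j$ and end entries $u,v,w$. Apply the identity
$$\tfrac14(X-p)^2+\tfrac14(X-q)^2-\tfrac18(p-q)^2=\tfrac12\bigl(X-\tfrac{p+q}2\bigr)^2$$
to each half of (A1). This gives
$$C_t^\epsilon=\tfrac12(s-j-\delta v+\gamma u)^2+\tfrac12(s-j-\delta v+\gamma w)^2. \tag{A2}$$
If $u\ne w$, then $R\ge\gamma^2/4\ge\delta^2/16$. If $u=w$, the word is exact with $\beta=j+(v-u)\delta+\epsilon u$. This proves part 1.

For part 2, apply (A2) to exact subwords with $w=u$ and $v=u+d_t$. They exist by induction because $v\le2r_t=r_{t-1}$.

For part 3, (A1) shows that $\beta=\Gamma+\epsilon\mu$. At level $0$, $\Gamma=0$ and $\mu=u$. At higher levels,
$$\mu=\tfrac12(\mu_{\mathbf u}+\mu_{\mathbf w}),\qquad
\Gamma=\tfrac14\Gamma_{\mathbf u}+\tfrac12\Gamma_{\mathbf v}+\tfrac14\Gamma_{\mathbf w}+\tfrac\delta2(2\mu_{\mathbf v}-\mu_{\mathbf u}-\mu_{\mathbf w}).$$
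Let $\operatorname{var}$ be the sum of the absolute differences of consecutive entries of a word. Since $\mu$ is a convex combination of the entries, it is within $\operatorname{var}$ of both end entries.

We claim that $\Gamma\ge\frac{\delta_t}2\operatorname{var}$. Let $\Sigma$ be the sum of the variations of the three subwords, and put $d=v^--u^+$ and $d'=v^+-w^-$. By induction,
$$\Gamma\ge\bigl(\delta_{t-1}/8-\delta\bigr)\Sigma+\tfrac\delta2(d+d')\ge\tfrac\delta2(\Sigma+d+d').$$
This proves the claim and part 3. ∎

Now let $\tau_0,\dots,\tau_{64^m-1}$ list the numbers $\sum_{t=1}^me_tr_t\delta_t$ with integers $0\le e_t<64$. By mixed-radix expansion, the corresponding translates of $J_m$ cover $\{0,\dots,M-1\}$.

Give the pair $(\iota,\mathbf u)$ the cost $C_m^0(\mathbf u)$ evaluated at $s-\tau_\iota$. Lemma 1 yields the following property.

**(∗)** *Every pair has cost $(s-\beta')^2+R$ with $\beta',R\ge0$. For each $j=0,\dots,M-1$, some pair has cost $(s-j)^2$.*

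### A.2 Proof of Proposition 1

A word of level $m$ is an integer sequence $u_1,\dots,u_{3^m}$ subject to constraints
$$0\le u_\ell\le\bar u_\ell,\qquad\phi_\ell\le u_{\ell+1}-u_\ell\le\phi_\ell+g_\ell,$$
where $\bar u_\ell\le r_0$, $1\le g_\ell<r_0$, and $\phi_\ell\in\{0,-g_\ell\}$.

The term $-\frac12(\gamma u+\delta v)^2$ equals $\frac{\gamma\delta}2(u-v)^2$ plus terms in $u$ or $v$ alone. Unrolling (A1), the cost of a pair is therefore
$$s^2+\sum_\ell\bigl(A_\ell(\iota,u_\ell)-2sB_\ell(\iota,u_\ell)\bigr)+\sum_\ell\lambda_\ell(u_{\ell+1}-u_\ell)^2, \tag{A3}$$
with $\lambda_\ell>0$. All values $A_\ell,B_\ell,\lambda_\ell$ are multiples of $4^{-m}$ of magnitude $2^{O(m^2)}$.

**The vertex set.** Put
$$H=2r_0,\qquad c_1=64^mH,\qquad c_{\ell+1}=c_\ell+g_\ell,\qquad T=2c_{3^m}.$$
Then $2^{7m}\le T\le2^{7m+4}$. Let $V$ be the full lattice parallelogram in the proposition, except that column $c_\ell$ retains only the heights
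$$H\iota+u-(\phi_1+\dots+\phi_{\ell-1}),\qquad0\le\iota<64^m,\quad0\le u\le\bar u_\ell.$$
These heights lie in $[0,c_\ell]$, and each determines $(\iota,u)$.

Between columns $c_\ell$ and $c_{\ell+1}$, a path rises by an amount in $[0,g_\ell]$. As $r_0+g_\ell<H$, it cannot change $\iota$, and its rise is $u_{\ell+1}-u_\ell-\phi_\ell$. Thus every path determines a pair $(\iota,\mathbf u)$, and every pair arises from a path.

**The weights.** Put the weights $A_\ell(\iota,u)+\lambda_\ell\phi_\ell^2$ and $B_\ell(\iota,u)$ on the vertices of column $c_\ell$, omitting the $\lambda$ term in the last such column. For $1\le q\le g_\ell$, if the $q$th step after column $c_\ell$ rises, add
$$\lambda_\ell\bigl((\phi_\ell+q)^2-(\phi_\ell+q-1)^2\bigr)$$
to $A$. This charge is linear in two consecutive heights, so it can be written using vertex weights.

The charges increase with $q$. Together with $\lambda_\ell\phi_\ell^2$, they total at least $\lambda_\ell(u_{\ell+1}-u_\ell)^2$, with equality when the rises come first. By (A3) and (∗),
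$$s^2+A(P)-2sB(P)=(s-B(P))^2+R(P),\qquad B(P),R(P)\ge0.$$
For each $j=0,\dots,M-1$, some path has $B(P)=j$ and $R(P)=0$. Hence every minimizer at $s=j$ has $B(P)=j$.

**Uniqueness.** The pointwise minimum and maximum of two paths are paths in $V$ with the same combined weight. Thus there is a lowest minimizer. At integer $s$, all path costs are multiples of $4^{-m}$.

Add $2^{-16m-8}h$ to $A_{(c,h)}$ at every vertex except $o'$. This adds less than $4^{-m}$ to each path and makes the lowest minimizer unique. ∎

### A.3 From Paths to Assignments

For $p=(c_p,h_p)\in V$, let $k_p=h_p-c_p/2$. For a bijection $\pi:V\setminus\{o'\}\to V\setminus\{o\}$, write $\Delta c_p=c_{\pi(p)}-c_p$, and define $\Delta h_p$ and $\Delta k_p$ similarly. Put
$$Q_\vartheta(\pi)=\sum_p\bigl(\Delta c_p^2+\vartheta\,\Delta k_p^2\bigr).$$
As in the standard reduction from paths to assignments, let $\pi_P$ advance each vertex of $P\setminus\{o'\}$ by one step and fix the vertices outside $P$.

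**Lemma 2.** *For $1\le\vartheta\le2$, every $\pi_P$ has $Q_\vartheta=T(1+\vartheta/4)$. Every other bijection has $Q_\vartheta\ge T(1+\vartheta/4)+1$.*

*Proof.* Each summand equals
$$(1-\vartheta/4)\Delta c^2+\tfrac\vartheta2\Delta h^2+\tfrac\vartheta2(\Delta c-\Delta h)^2,$$
and all three coefficients are at least $1/2$. The sums of $\Delta c$, $\Delta h$ and $\Delta c-\Delta h$ are $T$, $T/2$ and $T/2$.

For an integer $q$, the quantity $q^2-q$ is zero if $q\in\{0,1\}$ and at least $2$ otherwise. Thus $Q_\vartheta$ exceeds $T(1+\vartheta/4)$ by at least $1$ unless every displacement $(\Delta c,\Delta h)$ is $(0,0)$, $(1,0)$ or $(1,1)$.

In that case, following $\pi$ from $o$ gives a path. The remaining vertices are permuted without any decrease of $c$, so they are fixed. ∎

### A.4 Proof of Theorem 1

By rescaling the common features, assume that $\alpha=1$. We first work with $\mathcal F_1$.

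We use a scale $\rho=2^{-O(m)}$, chosen below, and $\eta=2^{-Cm^2}$ for a large absolute integer $C$. A quantity is called *negligible* if it is at most $\eta2^{O(m^2)}$, with a constant independent of $C$.

**Blocks.** The data consist of blocks, each containing equally many source and target points. We describe their common features before scaling by $\rho$. A *single* $(y,z)$ is a block with one source point labeled $y$ and one target point with extra feature $z$, at the same location. Let $G=|V|-1$.

- **The grid.** For $p\in V\setminus\{o'\}$, place a source point at $(c_p+\xi_p,k_p)$ with label $y_p=(-1)^{c_p}$. For $q\in V\setminus\{o\}$, place a target point at $(c_q,k_q)$ with extra feature $1+\zeta_q$. Here
$$\zeta_q=-\tfrac\eta2(-1)^{c_q}B_q,\qquad\xi_p=-\frac{\kappa\eta^2}{4\rho^2}A_p.$$
- **Balancing singles.** For each source point $p$ of the grid, add the singles $(-y_p,1)$, $(1,-1)$ and $(-1,-1)$.
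- **The switch.** On a line, place source points at $0$ and $\nu$ with labels $+1$ and $-1$. Place target points at $0$ and $1$ with extra features $-1$ and $+1$. Here $\nu=2\theta^*/\rho^2$ and $\theta^*=\kappa\eta(M-3/2)$.
- **Tuning singles.** Add $(1,z')$, $(1,z')$ and $(-1,-z'')$, where
$$2z'-z''=-\sum_q\zeta_q,\qquad2z'+z''=2+\eta+\tfrac\eta2\sum_qB_q.$$

The extra features do not depend on $\kappa$, so the definitions are not circular. The numbers $\xi_p$, $\zeta_q$, $\nu$, $z'-1/2$ and $z''-1$ are negligible. In particular, $1/4\le|z_j|\le5/4$.

There are $N=4G+5$ points in each sample, and $\sum_jz_j=0$. Exactly $2G+3$ source labels are positive, and exactly $2G+3$ extra features are positive. Under any assignment, (3) therefore applies, with
$$\frac1{2N}\le\kappa\le\frac{16}N,\qquad\frac1{2N}\le b\le\frac1N.$$
For the SVM, the required condition holds because $|f|\le1/(2N)+25/32<1$.

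Each block has diameter at most $2T$. Place the blocks at mutual distances at least $3TN_s$, within a region of diameter $D=2^{O(m)}$. Then scale all common features by a power of two $\rho=2^{-O(m)}$ with $\rho^2D^2<1/N_s$.

**The slow phase.** Let $\theta=\kappa\eta s$ with $0\le s\le M$. The label term in (1) is negligible. An assignment that respects the blocks has transport cost at most $4T^2N_s\rho^2$. Any other assignment costs at least $9T^2N_s^2\rho^2$. Hence optimal assignments respect the blocks.

Up to a constant, the cost in the grid is
$$\rho^2Q_1(\pi)-2\rho^2\sum_p\xi_p\Delta c_p-\theta\sum_py_p\zeta_{\pi(p)}. \tag{A4}$$
The last two terms are negligible. By Lemma 2, the optimum is some $\pi_P$.

Under $\pi_P$, target $q$ receives the label $(-1)^{c_q}$ if it is off the path, and the opposite label if it is on the path. Consequently,
$$\sum_py_p\zeta_{\pi_P(p)}=\eta B(P)-\tfrac\eta2\sum_qB_q.$$
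Up to a constant, (A4) is thus
$$\tfrac{\kappa\eta^2}2\bigl(A(P)-2sB(P)\bigr).$$
At $s=j\in\{0,\dots,M-1\}$, the unique optimum is $\pi_{P_j}$.

Call the switch *off* if its positive source goes to its negative target, and *on* otherwise. These states contribute $-2$ and $2$ to $Z$. Turning it on changes (1) by $2\rho^2\nu-4\theta=4(\theta^*-\theta)$. It is therefore off below $\theta^*$ and on above $\theta^*$.

With the switch off, summing over the blocks gives
$$Z=\eta(B(P)+1). \tag{A5}$$
Starting from $\theta_0=0$, we obtain $\theta_n=\kappa\eta n$ for $n<M$.

For $1\le n<M$, the slope is negligible and $b\ge1/(2N)$. Thus $f_n$ is positive on every target point and makes $(N-1)/2$ errors. The transferred labels also have $2G+2=(N-1)/2$ errors. Of these, $G$ come from the grid and the singles $(-y_p,1)$, another $G$ from the singles $(1,-1)$, and two from the switch.

**The escape.** Iteration $M$ turns the switch on, so $\theta_M=\kappa(\eta M+4)>2/N$.

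Suppose that an assignment at a slope $\theta>2/N$ has a wrong label. The class counts agree, so it sends some positive source to a negative target and some negative source to a positive target. Exchanging these two targets increases $Z$ by at least $1$. It increases the transport cost by at most $2\rho^2D^2<2/N$. Hence the assignment is not optimal.

Iteration $M+1$ therefore transfers all labels correctly. It returns $\theta=\kappa\sum_j|z_j|\ge1/8$, so the same holds in every later iteration. Since $|\theta z_j|\ge1/32>b$, these models classify all target points correctly. The correct assignment has average transport cost less than $1/N$.

**Affine models.** Translate the dataset far from the origin and add its image under $x\mapsto-x$. The models above are uniformly bounded on the data, so a translation of length $O(N)$ prevents transport between the two copies.

Inductively, both copies receive the labels just described. Hence
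$$\sum_jx'_j=\sum_jz_jx'_j=\sum_j\bar y_jx'_j=0.$$
The target common features span the plane, so the normal equations give $a=0$ for least squares. The linearized objective in Section 3.2 gives $a=0$ for the SVM. The values of $b$ and $\theta$ are unchanged.

The sample size is now $2(4G+5)\le2^{14m+11}$. In terms of this new size $N$, the error fraction is $1/2-1/N$ and the shift is at most $2/N$. All coordinates have $O(m^2)=O(\log^2N)$ bits. ∎

### A.5 Proof of Theorem 2

Start from the blocks of Section A.4. Replace the switch with the singles $(1,-1)$ and $(-1,1)$, and replace every source point with three identical copies. This leaves the optimal plans within these blocks unchanged as measures.

Add two *rounding blocks*. Each has targets at $0$ and $1$ on a line, with extra features $z_L<z_R$, and six source points:

- a positive source at $0$ and a negative source at $\nu=\theta^*(z_R-z_L)/\rho^2$;
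- two *anchors* at $-1$ and two anchors at $2$.

The extra features and anchor labels are as follows.

| Block | $z_L$ | $z_R$ | Anchors at $-1$ | Anchors at $2$ |
|---|---|---|---|---|
| I | $(1+\eta M)/2$ | $1$ | $+,-$ | $-,-$ |
| II | $-1/2$ | $1/2$ | $-,-$ | $+,-$ |

For negligible $\theta$, the anchors go to their nearest targets. As with the switch, the positive source at $0$ goes left if $\theta<\theta^*$ and right if $\theta>\theta^*$.

When $\theta$ crosses $\theta^*$, the hard labels in block I change from $(+,-)$ to $(-,-)$. Those in block II change from $(-,-)$ to $(-,+)$. Thus $\sum_j\bar y_j$ is unchanged, while $\sum_j\bar y_jz_j$ changes by
$$-(1+\eta M)+1=-\eta M.$$

For each of the four new targets, let $z$ be its extra feature and $y$ its hard label below $\theta^*$. Add the singles $(-y,z)$, $(y,-z)$ and $(-y,-z)$, with tripled sources. Below $\theta^*$, the sixteen added targets contribute zero to each of $\sum z_j$, $\sum\bar y_j$ and $\sum\bar y_jz_j$.

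Choose $\kappa$, the spacing and $\rho$ for this enlarged dataset as before. By (A5), the update from $\theta=\kappa\eta j$ is $\kappa\eta(j+1)$ for $0\le j\le M-2$. The update from $\kappa\eta(M-1)$ is $\kappa(\eta M-\eta M)=0$. Therefore,
$$\theta_n=\kappa\eta\,(n\bmod M).$$
The intercept is constant, and every $f_n$ is positive on the sample. Of the $4G+21$ targets, $2G+10$ are negative. The reflection in Section A.4 completes the proof. ∎

### A.6 Proof of Theorem 3

The least-squares slope is an increasing affine function of $Z$. By (2), the sequence $\theta_0,\dots,\theta_{n^*}$ is strictly monotone. Under the assumption of part 2, $Z$ takes at most $4N2^L+1$ values, which proves that part.

**Upper bound for one common feature.** Order the targets so that $x'_1\le\dots\le x'_N$. Let $S$ be the set of targets that receive positive labels, and put $a_t=|S\cap\{1,\dots,t\}|$.

Given $S$, it is optimal to match each class in increasing order. Let $F_\pm(a)$ be the sum of the $a$ smallest source positions in class $\pm$. Both functions are convex. Summation by parts turns (1), up to a constant, into
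$$2\alpha\sum_{t<N}(x'_{t+1}-x'_t)\bigl(F_+(a_t)+F_-(t-a_t)\bigr)-2\theta\sum_{j\in S}z_j. \tag{A6}$$

Suppose that distinct sets $S,S'$ are optimal at the same $\theta$. We claim that $S-i+j$ and $S'+i-j$ are also optimal, for some $i\in S\setminus S'$ and $j\in S'\setminus S$.

By symmetry, assume that the first index $i$ at which the sets differ belongs to $S$. Let $j$ be the first element of $S'\setminus S$. Then $a_t>a'_t$ for $i\le t<j$. The exchange lowers $a_t$ and raises $a'_t$ by one on this interval. By convexity, the sum of the two costs does not increase, which proves the claim.

At a breakpoint of the minimum of (A6), choose $S$ optimal on the interval to its left and $S'$ optimal on the interval to its right. Among the sets optimal at the breakpoint, $S$ has the smallest sum of extra features. Every exchange above therefore has $z_j\ge z_i$.

Replace $S'$ by $S'+i-j$ and repeat. This pairs $S\setminus S'$ with $S'\setminus S$ so that $z_j\ge z_i$ in each pair. At least one inequality is strict, because the slope changes at the breakpoint.

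Consequently, the integer $\sum_{j\in S}|\{l:z_l<z_j\}|$ increases strictly at every breakpoint. There are thus at most $N(N-1)/2$ breakpoints. If two consecutive iterates lie in one open interval between breakpoints, the next iterate repeats the second. Hence $n^*\le N(N-1)+1\le N^2$.

**Lower bound.** Take $\alpha=1$, and let $N=2q$ with $q$ even. Set $x'_t=z_t=t-(N+1)/2$. For $0\le u,v<q$, place the positive sources at $-2\kappa qu$ and the negative sources at $2\kappa(v-q^2/2-1/2)$.

Minimizing (1) sorts the sources by $2x_i+\theta y_i$. At $\theta=2\kappa s$ with integer $0\le s<q^2/2$, positive source $u$ follows negative source $v$ exactly when $qu+v\le s+q^2/2$. There are $s+q^2/2+1$ such pairs.

With no such pairs, $Z=-q^2$, and each pair adds $2$. Thus $Z=2(s+1)$, and $\theta_n=2\kappa n$ for all $n\le q^2/2=N^2/8$. ∎

### A.7 Proof of Theorem 4

Assume that $\alpha=1$. We first express $B$ through the directions of the steps. Extend $B$ by zero outside $V$, set $\varphi(T,h)=0$, and define for $c<T$
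$$
\begin{aligned}
\varphi(c,h)&=B_{(c,h)}+\tfrac12\bigl(\varphi(c+1,h)+\varphi(c+1,h+1)\bigr),\\
\zeta_{(c,h)}&=\varphi(c+1,h+1)-\varphi(c+1,h).
\end{aligned}
$$
A step from $p$ to $p'$ has $\Delta k_p=\pm1/2$ and satisfies $\zeta_p\Delta k_p=B_p+\varphi(p')-\varphi(p)$. Hence, under $\pi_P$,
$$\sum_p\zeta_p\Delta k_p=B(P)-\varphi(o). \tag{A7}$$

**Blocks.** For small $\eta>0$, use the following blocks on the line.

- The grid has sources $(x,y)=(c_p+\xi_p,\ 3k_p+\eta\zeta_p)$ for $p\in V\setminus\{o'\}$, and targets $(x',z)=(c_q,k_q)$ for $q\in V\setminus\{o\}$. Here $\xi_p=-\frac\eta2B_p-\frac{\kappa\eta^2}4A_p$.
- One single $(3z,z)$, with $z=-\sum_qk_q$, centers the extra feature.
- Each of $K$ switches has sources $(0,3),(6\theta^*,-3)$ and targets $(0,-1),(1,1)$. Here $\theta^*=1+\kappa\eta(M-3/2)$.
- There are $2K$ singles $(3+\chi,1)$ and $2K$ singles $(-3-\chi,-1)$.

Choose an integer $E=2^{O(m)}$ that bounds the absolute contributions of the first two items to $Z$ and to $\sum z_j^2$, for all assignments and all small $\eta$. Put $K=20E$. Then $6K\le1/\kappa\le6K+E$.

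Separate the blocks so that optimal plans respect them whenever $0\le\theta\le4$. A switch contributes $-6$ to $Z$ below $\theta^*$ and $6$ above $\theta^*$.

Every path has $\sum_p\Delta k_p^2=T/4$. By (A7), the grid therefore contributes a constant plus $\eta B(P)$ to $Z$ under $\pi_P$. Choose $\chi$ so that, with all switches off,
$$\kappa Z=1+\kappa\eta(B(P)+1).$$
For any other grid assignment, this value changes by at most $2\kappa E$. Turning all switches on adds $12K\kappa$. Thus every update lies in $[0.9,3.1]$. It is within $0.1$ of $1$ when all switches are off, and within $0.1$ of $3$ when all are on.

**The run.** Up to a constant, the grid cost is
$$Q_{3\theta/2}(\pi)-2\sum_p\xi_p\Delta c_p-\theta\eta\sum_p\zeta_p\Delta k_p.$$
For $\theta\in[0.9,1.1]$ and sufficiently small $\eta$, Lemma 2 forces $\pi=\pi_P$. Writing $\theta=1+\kappa\eta s$, this cost becomes a constant plus $\frac{\kappa\eta^2}2(A(P)-2sB(P))$.

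Put $\theta^{[j]}=1+\kappa\eta j$. For $0\le j\le M-2$, the update from $\theta^{[j]}$ is $\theta^{[j+1]}$. Since $B(P)\ge0=B(P_0)$, the update from every $\theta\in[0.9,1]$ is $\theta^{[1]}$.

We have $\theta_0=0$ and $\theta_1\ge0.9$. Induction using (2) now gives
$$\theta_n\le\theta^{[n]}\quad(n<M),\qquad\theta_n\ge\theta^{[n-1]}\quad(2\le n\le M).$$
For small $\eta$, the first inequality yields $|\theta_n-1|\le0.1$ for $1\le n<M$. The second yields $\theta_M>\theta^*$. All switches are therefore on from iteration $M+1$ onward, and $|\theta_n-3|\le0.1$ for $n>M$. ∎
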